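# The Price of Stability of Single Source Oligopolistic Packet Routing Is 4

Claude

*Autonomous unpublished manuscript*

## Abstract

In an oligopolistic competitive packet routing game, each of $n$ players picks paths and release times for her packets in a capacitated network and minimizes the sum of their arrival times. A global priority list on the players decides who goes first at a congested edge. Peis, Tauer, Timmermans and Vargas Koch showed that pure Nash equilibria exist, that the price of anarchy of single commodity games is at most $n$, and that the price of stability of single source games can come arbitrarily close to 2. We sharpen these results, assuming throughout that each sink has positive distance from its source.

Our main theorem states that every single source game has a Pareto optimal pure Nash equilibrium whose total arrival time is at most 4 times the optimum. No smaller constant holds for all numbers of players. The equilibrium can be computed in time polynomial in the encoding length of the network and the total number $K$ of packets. For single commodity games with demands $k_1,\dots,k_n$ in priority order, we show that the worst-case price of anarchy is exactly $\sum_i i k_i/K$. With several sources, the price of anarchy is at most $K$, and the price of stability can exceed $K/4$ even if all players share a sink.

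**Keywords and phrases** Competitive Packet Routing, Price of Stability, Price of Anarchy, Flows over Time, Priority Policy

## 1 Introduction

When discrete units of traffic share a network, someone has to decide which routes they take and which of them waits when a link is full. A network operator can often settle the second question by ranking its customers. The first is left to the customers, each of whom may run a whole fleet and cares only about that fleet.

Peis, Tauer, Timmermans and Vargas Koch [11] formalized this situation as an *oligopolistic competitive packet routing game*. The network is a directed graph with transit times and capacities. Player $i$ sends $k_i$ packets from a source $s_i$ to a sink $t_i$ and pays the sum of their arrival times. Conflicts are decided by a fixed ranking of the players.

Pure Nash equilibria always exist in these games, but they can be far from optimal, because a highly ranked player may obstruct everybody else at no cost to herself. The operator may therefore want to recommend routes from which nobody wishes to deviate. If all players share source and sink, an optimal routing can be recommended [11]. If they share only the source, as when goods leave a common depot, stability has a price. We determine this price.

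### Contributions

The *price of anarchy* (PoA) and the *price of stability* (PoS) compare the worst and the best equilibrium, respectively, with a routing of minimum total arrival time. Let $K=\sum_i k_i$. All results assume that each player's sink has distance at least one from her source.

In Section 3 we strengthen the existence theorem of [11] for games with a common source ("single source games"). Such games have a Pareto optimal equilibrium. One minimum cost flow computation finds it, in time polynomial in $K$ and the encoding length of the network. The running time bound in [11] depends on the numerical values of the transit times.

In Section 4 we treat games with a common source and a common sink ("single commodity games"). The bounds in [11] are $n$ in general and $(n+1)/2$ for equal demands. We show that for every demand vector the worst-case PoA is exactly $\sum_i ik_i/K$. This formula implies both earlier bounds. It also shows that ranking larger fleets first guarantees $(n+1)/2$ for arbitrary demands.

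Section 5 contains our main result: the supremum of the PoS over all single source games is exactly 4. The previous lower bound was 2 [11, Theorem 13], and we know of no earlier constant upper bound. Our upper bound holds for every Pareto optimal routing, regardless of the network, the demands and the number of players.

Section 6 shows that the common source is essential. With a common sink and several sources, the PoS is unbounded already for two players. Over all games with $K$ packets, the worst-case PoS and PoA both lie between $K/4$ and $K$. We do not determine the constants in this last statement, nor the single source PoS for a fixed number of players.

### Related Work

Routing games over time with forwarding policies were studied by Hoefer et al. [8], and Kulkarni and Mirrokni [9] bounded their PoA by duality. Harks et al. [7] analyzed priority lists when every player has one packet, both for common and for player-specific terminals. The closest work to ours is [11], from which we take the model, two structural results (Theorem 3 below) and the use of generalized Braess graphs. Scheffler, Strehler and Vargas Koch [12] attach priorities to edges instead of players. They obtain a PoS of at least $(n+1)/4$ on a Braess graph, and Theorem 14(a) uses the same pattern of transit times in our model. Schmand, Schürenberg and Strehler [13] study the makespan under the FIFO policy.

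The constant 4 is familiar from machine scheduling. It is the PoA of Smith's rule for total weighted completion time on restricted machines, by Correa and Queyranne [4], and on unrelated machines, by Cole et al. [3]. Abed, Correa and Huang [1] extend the bound to players with several jobs. Our lower bound adapts the nested machine sets used in [4] and, for greedy load balancing, by Caragiannis et al. [2]. The scheduling upper bounds do not apply here, since a packet can be delayed on many edges and the PoA is unbounded. We instead compare delayed copies of an optimal routing with a single cut in the time-expanded network.

Lexicographically optimal flows go back to Megiddo [10], among others. To turn such a flow into a strategy profile, we adapt the argument by which Fleischer and Skutella [5] remove intermediate storage from minimum cost flows over time.

## 2 Preliminaries

### The Model

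We use the model of [11]. A game is played on a directed graph $G=(V,E)$ with integral transit times $\tau_e\ge0$ and integral capacities $u_e>0$. At most $u_e$ packets may enter $e$ at each integral time. The players $1,\dots,n$ are numbered by decreasing priority, and player $i$ owns $k_i\ge1$ packets with source $s_i$ and sink $t_i$.

Let $\operatorname{dist}$ denote distance with respect to $\tau$, and put $S_i=\operatorname{dist}(s_i,t_i)$. **We assume $1\le S_i<\infty$ for all $i$.** This keeps the optimal cost positive, and it is also used in [11, proof of Theorem 11]. For a packet $p$, we write $t_p$ and $S_p$ for the values of its owner.

A strategy of player $i$ lists, for each of her packets, a simple $s_i$-$t_i$-path and a release time in $\mathbb N_{\ge0}$. Given a profile $x$, packets are embedded one at a time, in order of priority and, within a player, in the listed order. From its release time on, a packet enters each edge of its path at the first moment at which that edge has unused capacity. In particular, no player affects a player of higher priority.

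Let $c_p(x)$ be the arrival time of packet $p$. The cost $C_i(x)$ of player $i$ is the sum of the arrival times of her packets. The social cost is $C(x)=\sum_iC_i(x)$, and $\mathrm{OPT}$ is its minimum over all profiles. A profile is an *equilibrium* if no player can lower her cost by changing only her own strategy. The PoA and the PoS of a game are the largest and the smallest value of $C(x)/\mathrm{OPT}$ over its equilibria.

### Schedules and the time-expanded network

It is convenient to allow more routings than the players can produce. A *schedule* $\sigma$ gives every packet a walk from its source to its sink, together with an entry time in $\mathbb N_{\ge0}$ for each edge of the walk. A packet that enters $e$ at time $\theta$ may enter its next edge at any time from $\theta+\tau_e$ on. Capacities must be respected, but priorities are ignored.

Every profile induces a schedule, and we use $c_p$, $C_i$ and $C$ for schedules as well. We write $L(\sigma)$ for the total number of edge traversals in $\sigma$.

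▶ **Definition 1.** A schedule is

- *direct* if all walks are simple paths and no packet waits after entering its first edge;
- *unimprovable* if no schedule delivers some packet earlier and no packet later;
- *lexicographically minimal* if it lexicographically minimizes $(C_1,\dots,C_n)$ among all schedules.

Lexicographically minimal schedules exist because costs are nonnegative integers. They are Pareto optimal with respect to the players' costs, and Pareto optimal schedules are unimprovable. A direct schedule is induced by the profile that uses its paths and takes its departure times as release times, since no packet then meets a full edge. For other schedules this can fail.

▶ **Example 2.** Take a path $s,v,t$. The first edge has transit time 0 and capacity 2, and the second has transit time 1 and capacity 1. Two players own one packet each. Consider the schedule in which both packets move to $v$ at time 0 and player 1 then lets player 2 go first. If both packets are released at time 0, the game reverses this order. The intended arrival times are restored if player 1 waits at $s$ instead.

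The *time-expanded network* has a node $(v,\theta)$ for each $v\in V$ and $\theta\in\mathbb N_{\ge0}$. For each edge $e=(v,w)$ it has *transit arcs* $e^\theta$ from $(v,\theta)$ to $(w,\theta+\tau_e)$ with capacity $u_e$. It also has *holdover arcs* from $(v,\theta)$ to $(v,\theta+1)$ with infinite capacity.

In a game with common source $s$, a schedule sends each packet $p$ along a *trajectory* from $(s,0)$ to $(t_p,c_p)$, and these trajectories add up to an integral flow. Conversely, take an integral flow from $(s,0)$ that meets one unit of demand at $(t_p,d_p)$ for each $p$. Its path decomposition gives a schedule in which each $p$ arrives by time $d_p$.

### Earliest arrival flows

An *earliest arrival flow* for a set of packets with the same source and sink maximizes, for all $\theta$ simultaneously, the number of packets delivered by time $\theta$. Such flows exist [6]. Consider an earliest arrival flow for the $k_i$ packets of player $i$ in the empty network. Let $C_i^0$ be its cost, and let $S_i+q_i-1$ be its last arrival time. The following results are used only in Sections 4 and 6.

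▶ **Theorem 3** (Peis et al. [11, Theorems 4 and 14]). *Let $x$ be an equilibrium.*

*(a) The packets of each player $i$ form an earliest arrival flow with respect to the capacities left by players $1,\dots,i-1$.*

*(b) If all players have the same source, then $C_i(x)\le C_i^0+k_i\sum_{j<i}q_j$ for all $i$.*

Several examples use the *ladder* $\Lambda_m$, which is the Braess graph of [11] without its source. Its vertices are $a_1,b_1,\dots,a_m,b_m$ and $t$, and all capacities are one. The *rungs* $(a_h,b_h)$ and the edges $(b_h,a_{h+1})$ have transit time zero. The transit times of the *exits* $(b_h,t)$ are specified in each example.

## 3 Existence of Pareto optimal Nash equilibria

Throughout this section all players have the same source $s$. We first show that the repair in Example 2 is always possible.

▶ **Lemma 4.** *For every schedule $\sigma$ of a single source game, there is a direct schedule $\sigma'$ with $L(\sigma')\le L(\sigma)$ and $c_p(\sigma')\le c_p(\sigma)$ for all packets $p$.*

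The proof is given in Appendix A.

▶ **Theorem 5.** *In a single source game, a direct lexicographically minimal schedule exists, and every such schedule is induced by an equilibrium. In particular, there is a Pareto optimal equilibrium.*

**Proof.** Applying Lemma 4 to a lexicographically minimal schedule gives a direct one. Let $x$ be the profile that induces it. If player $i$ deviates from $x$, the new profile induces a schedule in which $C_1,\dots,C_{i-1}$ are unchanged. By lexicographic minimality, $C_i$ does not decrease. ◀

The next lemma provides one cut that explains the arrival times of all packets at once.

▶ **Lemma 6.** *Let $\sigma$ be an unimprovable schedule of a single source game. There is a set $X$ of transit arcs with the following properties.*

*(i) For every packet $p$, every $d\ge0$ and every $\theta<c_p(\sigma)$, each walk from $(s,d)$ to $(t_p,\theta)$ in the time-expanded network contains an arc of $X$.*

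*(ii) In $\sigma$, every arc of $X$ is used to full capacity, and every packet traverses at most one arc of $X$, at most once.*

**Proof.** Let $f$ be the flow formed by the trajectories of $\sigma$. Let $R$ be the set of nodes reachable from $(s,0)$ in the residual network of $f$, and let $X$ be the set of arcs leaving $R$.

Every arc of $X$ is saturated and is therefore a transit arc. It follows that $(s,d)\in R$ for all $d$. No arc entering $R$ carries flow, so a trajectory of $\sigma$ that has left $R$ never returns. This proves (ii).

For (i), it suffices to show that $(t_p,\theta)\notin R$ whenever $\theta<c_p(\sigma)$. Otherwise, augment $f$ by one unit along a residual path to $(t_p,\theta)$. The resulting integral flow meets the $K$ old demands and a new demand at $(t_p,\theta)$. Decompose it into paths, discard one path ending at $(t_p,c_p(\sigma))$, and give $p$ a path ending at $(t_p,\theta)$. Now $p$ arrives earlier and no packet arrives later, a contradiction. ◀

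The cut also limits the delay of each packet to $K$. Only a small part of the time-expanded network is therefore relevant, which leads to the following result. Its proof is in Appendix B.

▶ **Theorem 7.** *In a single source game, an equilibrium as in Theorem 5 can be found by one minimum cost flow computation in a network with $O(K(|V|+|E|+n))$ arcs. The total running time is polynomial in $K$ and the encoding length of the network.*

## 4 Efficiency in single commodity games

For a common source and a common sink, the PoS is 1 [11, Corollary 7]. We determine the PoA for each demand vector.

▶ **Theorem 8.** *Fix positive integers $k_1,\dots,k_n$. The largest price of anarchy of a single commodity game with these demands, listed in priority order, is*
$$\rho=\frac{\sum_{i=1}^n i\,k_i}{\sum_{i=1}^n k_i}.$$

**Proof.** Put $K_j=\sum_{i\ge j}k_i$, so that $\rho=\sum_jK_j/K\ge1$. Let $S$ be the distance from $s$ to $t$. Let $A(\theta)$ be the largest number of packets that can reach $t$ by time $\theta$ when the supply is unlimited. Then $A(\theta)=0$ for $\theta<S$.

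The cost of a schedule is the sum, over $\theta\ge0$, of the number of packets not delivered by time $\theta$. Writing $y^+=\max\{y,0\}$, we obtain
$$\mathrm{OPT}\ge K(S-1)+\sum_{\theta\ge S-1}(K-A(\theta))^+.\tag{1}$$
An earliest arrival flow of $k_j$ packets delivers $\min\{k_j,A(\theta)\}$ packets by time $\theta$. Hence
$$C_j^0=k_j(S-1)+\sum_{\theta\ge S-1}(k_j-A(\theta))^+,\qquad q_j=|\{\theta\ge S-1: A(\theta)<k_j\}|.$$
By Theorem 3(b), every equilibrium $x$ satisfies
$$C(x)\le\sum_{j=1}^n\big(C_j^0+q_j(K_j-k_j)\big)=K(S-1)+\sum_{\theta\ge S-1}\ \sum_{j:\,k_j>A(\theta)}\big(K_j-A(\theta)\big).$$
For every term of the inner sum we have $A(\theta)<K_j\le K$, and so
$$K_j-A(\theta)\le\frac{K_j}{K}\big(K-A(\theta)\big).$$
The inner sum is thus at most $\rho\,(K-A(\theta))^+$. Together with (1) and $\rho\ge1$, this gives $C(x)\le\rho\cdot\mathrm{OPT}$.

For the lower bound, take $\Lambda_K$ with exits of transit time one. Add a source $s$ with an edge of transit time zero and capacity one to each $a_h$. The $K$ paths $s,a_h,b_h,t$ are edge-disjoint, so $\mathrm{OPT}=K$.

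Now let player $i$ release all her packets at time $i-1$. Her packet $h<k_i$ takes the path $s,a_h,b_h,t$. Her last packet goes to $a_{k_i}$, crosses all remaining rungs and leaves through the last exit. She then fills every rung at time $i-1$, and all her packets arrive at time $i$.

Every $s$-$t$-path contains a rung, and the players before $i$ fill all rungs at times $0,\dots,i-2$. No packet of player $i$ can therefore arrive before time $i$. The profile is an equilibrium of cost $\sum_i ik_i$. ◀

▶ **Corollary 9.** *In single commodity games, ranking the players by nonincreasing demand minimizes the worst-case price of anarchy. Under this ranking it is at most $(n+1)/2$.*

**Proof.** By the rearrangement inequality, this ranking minimizes $\sum_i ik_i$. The minimum is at most the average over all rankings, which is $K(n+1)/2$. ◀

## 5 Efficiency in single source games

We now allow player-specific sinks and prove our main result.

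▶ **Theorem 10.** *Every single source game with $S_i\ge1$ for all players has a Pareto optimal equilibrium $x$ with $C(x)\le4\cdot\mathrm{OPT}$. For every $\varepsilon>0$, there is such a game in which all equilibria cost more than $(4-\varepsilon)\cdot\mathrm{OPT}$, even with one packet per player. Thus the price of stability of single source games is exactly 4.*

We start with the upper bound. If a packet arrives much later than in an optimal schedule, then many delayed copies of its optimal trajectory must cross the cut of Lemma 6. We count these crossings.

▶ **Lemma 11.** *In a single source game, let $\sigma$ be an unimprovable schedule and let $\sigma^*$ be any schedule. Then $C(\sigma)\le4\,C(\sigma^*)$.*

**Proof.** Write $c_p=c_p(\sigma)$ and $c_p^*=c_p(\sigma^*)$. For a transit arc $a=e^\theta$ with $e=(v,w)$, put $u_a=u_e$ and define its *rank* by
$$r(a)=\begin{cases}\theta+\tau_e&\text{if }\operatorname{dist}(s,w)\ge1,\\ \theta+\tau_e+1&\text{if }\operatorname{dist}(s,w)=0.\end{cases}$$
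We claim that if a packet $p$ uses $a$ in some schedule $\sigma'$, then
$$1\le r(a)\le c_p(\sigma').\tag{2}$$
In the first case, $p$ is at $w$ at time $r(a)$, so $1\le\operatorname{dist}(s,w)\le r(a)\le c_p(\sigma')$. In the second case, $\operatorname{dist}(w,t_p)\ge S_p\ge1$, so $p$ needs at least one more time unit after reaching $w$. This proves (2).

Let $X$ be the set given by Lemma 6 for $\sigma$. By part (ii), each $a\in X$ is used by $u_a$ packets, and these sets of packets are disjoint. So (2) gives
$$\sum_{a\in X}u_a\,r(a)\le C(\sigma).\tag{3}$$

Let $\mathcal D$ be the set of pairs $(p,d)$ consisting of a packet $p$ and an integer $d$ with
$$c_p^*\le d<c_p-c_p^*.$$
Then
$$|\mathcal D|=\sum_p(c_p-2c_p^*)^+\ge C(\sigma)-2\,C(\sigma^*).\tag{4}$$

For $(p,d)\in\mathcal D$, delay the trajectory of $p$ in $\sigma^*$ by $d$ time units. The result is a walk from $(s,d)$ to $(t_p,c_p^*+d)$, where $c_p^*+d<c_p$. By Lemma 6(i), it contains an arc of $X$. Charge $(p,d)$ to one such arc.

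Suppose that $(p,d)$ is charged to $a=e^\theta$. Then $p$ uses $e^{\theta-d}$ in $\sigma^*$, and this arc has rank $r(a)-d$. By (2) and the definition of $\mathcal D$,
$$1\le r(a)-d\le c_p^*\le d.$$
Hence $r(a)/2\le d\le r(a)-1$, which leaves $\lfloor r(a)/2\rfloor$ possible values of $d$. For each of them, at most $u_a$ packets use $e^{\theta-d}$ in $\sigma^*$. So $a$ is charged at most $u_a\,r(a)/2$ times. With (3) and (4), we conclude that
$$C(\sigma)-2\,C(\sigma^*)\le|\mathcal D|\le\frac12\sum_{a\in X}u_a\,r(a)\le\frac12\,C(\sigma).$$
Rearranging proves the lemma. ◀

A lower bound on the PoS must hold for all equilibria, so it cannot rely on unfavorable tie-breaking. We choose the demands so that each player is forced to fill all edges available to her for exactly one time step.

▶ **Lemma 12.** *Let $m\ge1$ and $h_m=\sum_{j=1}^m\frac1{j+1}$. There is a single source game with $m$ players whose price of stability is at least $4h_m/(h_m+5)$. The same bound holds if each player $j$ is replaced by $k_j$ consecutively ranked players with one packet each.*

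**Proof.** Let $M=(m+1)!$ and $k_j=M/(j(j+1))$ for $1\le j\le m$, and put $k_{m+1}=0$. The vertices are $s,t_1,\dots,t_m$. There are two kinds of edges:

- $e_j=(s,t_j)$ for $j\le m$, with transit time 1 and capacity $u_j=k_j-k_{j+1}$;
- $(t_{j+1},t_j)$ for $j<m$, with transit time 0 and capacity $K$.

Player $j$ sends $k_j$ packets to $t_j$. Her paths begin with one of $e_j,\dots,e_m$, and these edges have total capacity exactly $k_j$.

We show by induction that, in every equilibrium, the packets of player $j$ fill $e_j,\dots,e_m$ at time $j-1$ and arrive at time $j$. By the induction hypothesis, the earlier players fill these edges at times $0,\dots,j-2$ and leave them empty at time $j-1$. So no packet of player $j$ can arrive before time $j$, and she can make all of them arrive at time $j$. In an equilibrium she does so, and this fills the edges at time $j-1$. If her packets belong to separate players, each of them in turn still finds room at time $j-1$, so the conclusion is the same. Every equilibrium therefore costs
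$$\sum_{j=1}^m jk_j=Mh_m.$$

Now send all packets with sink $t_j$ along $e_j$, with release time zero. We have $k_j/u_j=(j+2)/2$ for $j<m$, and $k_m/u_m=1$. These packets thus arrive at the times $1,\dots,\ell_j$, where $\ell_j=\lceil k_j/u_j\rceil\le(j+3)/2$. The number arriving per time step is nonincreasing, so their average arrival time is at most $(\ell_j+1)/2\le(j+5)/4$. Since $\sum_jk_j<M$,
$$\mathrm{OPT}\le\sum_{j=1}^m\frac{j+5}{4}\,k_j\le\frac{M(h_m+5)}4.$$
Dividing the two costs gives the claim. ◀

**Proof of Theorem 10.** The equilibrium of Theorem 5 induces an unimprovable schedule. Apply Lemma 11 to it, with $\sigma^*$ the schedule of a social optimum. The lower bound follows from Lemma 12, since $h_m\to\infty$. ◀

Release times enter the upper bound through Theorem 5. We do not claim that bound for variants of the game in which all packets must start at time zero.

## 6 Efficiency in multi commodity games

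Finally, we drop the assumption of a common source. The inefficiency is still at most linear in the number of packets.

▶ **Theorem 13.** *The price of anarchy of every game with $K$ packets is at most $K$.*

**Proof.** Fix an equilibrium. Let $M_i$ be the latest arrival time of a packet of players $1,\dots,i$, and put $M_0=-1$.

From time $M_{i-1}+1$ on, player $i$ could send one packet per time step along a shortest path without meeting an earlier player. By Theorem 3(a), her $\ell$-th packet in order of arrival arrives by time $M_{i-1}+\ell+S_i$. By induction, $M_{i-1}\le-1+\sum_{j<i}(k_j+S_j)$.

Give this packet the index $m=\ell+\sum_{j<i}k_j$, and note that $m\ge i$. Its arrival time is at most
$$m-1+\sum_{j\le i}S_j\le2m-1+\sum_{j=1}^n(S_j-1)\le2m-1+\mathrm{OPT}-K,$$
where the last step uses $\mathrm{OPT}\ge\sum_jk_jS_j$. Summing over $m=1,\dots,K$ bounds the social cost by $K^2+K(\mathrm{OPT}-K)=K\cdot\mathrm{OPT}$. ◀

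In contrast to Theorem 10, a common sink does not keep the best equilibrium efficient.

▶ **Theorem 14.** *Among games in which all players have the same sink:*

*(a) for every $n$, there is a game with $n$ players, one packet each, and $\mathrm{PoS}>n/4$;*

*(b) for every $k\ge1$, there is a game with two players, $k+k^2$ packets, and $\mathrm{PoS}\ge(k+1)/4$.*

**Proof.** Both games use a ladder with sink $t$. The last exit has transit time 1, and all other exits have transit time 2.

(a) Use $\Lambda_n$ and let player $i$ start at $a_i$. We claim that in every equilibrium she crosses the rungs $i,\dots,n$ at time $i-1$. By induction, the earlier players occupy rung $i$ at times $0,\dots,i-2$ and use no edge at time $i-1$. Since she must cross rung $i$, she arrives at time $i$ at the earliest. She achieves this exactly when she crosses all remaining rungs at time $i-1$ and immediately takes the last exit. This proves the claim.

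Every equilibrium thus costs $n(n+1)/2$. If each player $i$ instead takes $a_i,b_i,t$ at time zero, the cost is $2n-1$. The ratio exceeds $n/4$.

(b) Use $\Lambda_m$ with $m=k^2+1$. Player 1 has $k$ packets and starts at $a_1$. Player 2 has $k^2$ packets and starts at a new vertex, which is joined to each of $a_2,\dots,a_m$ by an edge of transit time zero and capacity one.

The packets of player 1 enter the first rung at distinct times, so she pays at least $1+\dots+k$. She achieves this exactly when, at each of the times $0,\dots,k-1$, one of her packets crosses all rungs and takes the last exit. In every equilibrium, all packets of player 2 therefore arrive at time $k+1$ or later, and the social cost is at least $k^2(k+1)$.

Suppose instead that player 1 uses the first exit and player 2 uses each other exit once. The cost is then at most $k(k+3)/2+2k^2\le4k^2$. ◀

## References

1. F. Abed, J. R. Correa, and C.-C. Huang. Optimal coordination mechanisms for multi-job scheduling games. In *Proc. ESA*, 2014.
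2. I. Caragiannis, M. Flammini, C. Kaklamanis, P. Kanellopoulos, and L. Moscardelli. Tight bounds for selfish and greedy load balancing. *Algorithmica*, 61(3), 2011.
3. R. Cole, J. R. Correa, V. Gkatzelis, V. Mirrokni, and N. Olver. Inner product spaces for MinSum coordination mechanisms. In *Proc. STOC*, 2011.
4. J. R. Correa and M. Queyranne. Efficiency of equilibria in restricted uniform machine scheduling with total weighted completion time as social cost. *Naval Research Logistics*, 59, 2012.
5. L. Fleischer and M. Skutella. Minimum cost flows over time without intermediate storage. In *Proc. SODA*, 2003.
6. D. Gale. Transient flows in networks. *Michigan Mathematical Journal*, 6(1):59–63, 1959.
7. T. Harks, B. Peis, D. Schmand, B. Tauer, and L. Vargas Koch. Competitive packet routing with priority lists. *ACM Transactions on Economics and Computation*, 6(1):4:1–4:26, 2018.
8. M. Hoefer, V. S. Mirrokni, H. Röglin, and S.-H. Teng. Competitive routing over time. *Theoretical Computer Science*, 412(39):5420–5432, 2011.
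9. J. Kulkarni and V. Mirrokni. Robust price of anarchy bounds via LP and Fenchel duality. In *Proc. SODA*, pages 1030–1049, 2015.
10. N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming*, 7(1):97–107, 1974.
11. B. Peis, B. Tauer, V. Timmermans, and L. Vargas Koch. Oligopolistic competitive packet routing. In *Proc. ATMOS*, OASIcs 65, pages 13:1–13:22, 2018.
12. R. Scheffler, M. Strehler, and L. Vargas Koch. Nash equilibria in routing games with edge priorities. arXiv:1803.00865, 2018.
13. D. Schmand, T. Schürenberg, and M. Strehler. On the price of anarchy in packet routing games with FIFO. arXiv:2502.04811, 2025.

## A Proof of Lemma 4

Step 1 follows the shifting argument of Fleischer and Skutella [5]. We give all details because we need individual deadlines, integrality and simple paths.

**Proof.** Put $d_p=c_p(\sigma)$ and $T=\max_pd_p$. Let $D_v(\theta)$ be the number of packets $p$ with $t_p=v$ and $d_p\le\theta$.

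Consider real vectors $f=(f_e(\theta))_{e\in E,\,\theta\in\mathbb Z}$ with $0\le f_e(\theta)\le u_e$ and with $f_e(\theta)=0$ unless $0\le\theta\le T-\tau_e$. We view $f$ as a flow on the transit arcs. Define its *excess*, its cumulative excess and its size by
$$b_v(\theta)=\sum_{e\text{ enters }v}f_e(\theta-\tau_e)-\sum_{e\text{ leaves }v}f_e(\theta),\qquad B_v(\theta)=\sum_{y\le\theta}b_v(y),\qquad |f|=\sum_{e,\theta}f_e(\theta).$$
Call $f$ *admissible* if $B_v(\theta)\ge D_v(\theta)$ for all $v\ne s$ and all $\theta$.

Any schedule that meets the deadlines $d_p$ gives an admissible vector by counting edge entries. Indeed, each packet contributes 0 or 1 to $B_v(\theta)$, and it contributes 1 once it has been delivered to $v$. The admissible vectors therefore form a nonempty polytope. Let $\mu\le L(\sigma)$ be the minimum of $|f|$ over this polytope.

*Step 1: removing waiting.* Among the admissible vectors with $|f|=\mu$, choose one that minimizes
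$$\Phi(f)=\sum_{v\ne s}\sum_\theta b_v(\theta)^2.$$
We show that $b_v(\theta)\ge0$ for all $v\ne s$ and all $\theta$.

Suppose that $b_v(\theta)<0$ for some $v\neq s$. As $B_v(\theta)\ge0$, there is a largest $\varphi<\theta$ with $b_v(\varphi)>0$, and $\varphi\ge0$. Put $\Delta=\theta-\varphi$. By the choice of $\varphi$,
$$B_v(z)>B_v(\theta)\ge D_v(\theta)\ge D_v(z)\qquad\text{for }\varphi\le z<\theta.\tag{5}$$

Let $g_e(z)=f_e(z)-f_e(z-\Delta)$. This vector has finite support, and its excess at a node $(w,y)$ is $b_w(y)-b_w(y-\Delta)$. The excess at $(v,\theta)$ is negative. By flow decomposition, there is a simple path $Q$ from $(v,\theta)$ to a node $(w,y)$ with
$$b_w(y)>b_w(y-\Delta),\tag{6}$$
where $Q$ uses arcs with $g>0$ forwards and arcs with $g<0$ backwards.

We check that all nodes of $Q$ have times in $[\Delta,T]$. This holds for the first node. A forward step does not decrease the time, and it uses an arc with $f_e(z)>0$, whose head has time at most $T$. A backward step does not increase the time, and it uses an arc with $f_e(z-\Delta)>0$, whose tail has time $z\ge\Delta$.

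Let $\chi$ be the signed incidence vector of $Q$. For small $\varepsilon>0$, put
$$f'_e(z)=f_e(z)-\varepsilon\chi_e(z)+\varepsilon\chi_e(z+\Delta).$$
Only arcs within the time range $[0,T]$ change. The first correction moves $f_e(z)$ towards $f_e(z-\Delta)$, and the second moves it towards $f_e(z+\Delta)$. Both values lie in $[0,u_e]$, so $0\le f'_e(z)\le u_e$ for small $\varepsilon$. The corrections cancel in the total, so $|f'|=\mu$.

The excess rises by $\varepsilon$ at $(v,\theta)$ and at $(w,y-\Delta)$, and it falls by $\varepsilon$ at $(v,\varphi)$ and at $(w,y)$. If some of these nodes coincide, the changes add up. The changes at $w$ only increase $B_w$. The changes at $v$ lower $B_v$ only on $[\varphi,\theta)$, where (5) leaves room. So $f'$ is admissible for small $\varepsilon$.

The derivative of $\Phi(f')$ at $\varepsilon=0$ is
$$2\big(b_v(\theta)-b_v(\varphi)\big)+2\big(b_w(y-\Delta)-b_w(y)\big),$$
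with the second term omitted if $w=s$. The first term is negative, and so is the second by (6). This contradicts the choice of $f$.

*Step 2: integrality.* Take the nodes with times in $[0,T]$ and the transit arcs between them, each of cost one. Merge all copies of $s$ into a root. For each $v\ne s$, add new nodes $v_0,\dots,v_T$ and let $v_{T+1}$ be the root. For $0\le\theta\le T$, add two arcs of cost zero and infinite capacity: one from $(v,\theta)$ to $v_\theta$, and one from $v_\theta$ to $v_{\theta+1}$ with lower bound $D_v(\theta)$.

In a circulation, these two arcs carry $b_v(\theta)$ and $B_v(\theta)$. Feasible circulations thus correspond exactly to admissible vectors with $b_v\ge0$ for all $v\ne s$. By Step 1, their minimum cost is $\mu$. All bounds are integral, so an integral $f$ attains this cost.

*Step 3: paths.* Only copies of $s$ have negative excess under this $f$. A flow decomposition therefore contains, for each $v\ne s$ and each $\theta$, exactly $b_v(\theta)$ paths of transit arcs from copies of $s$ to $(v,\theta)$. Since $B_v\ge D_v$, we can assign distinct paths to the packets, in order of their deadlines, so that each $p$ reaches $t_p$ by time $d_p$. In the resulting schedule $\sigma'$, no packet waits after its departure, and $L(\sigma')\le\mu\le L(\sigma)$.

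Suppose that some walk of $\sigma'$ repeats a vertex. Replacing the closed subwalk by waiting gives a schedule that meets all deadlines with fewer than $\mu$ traversals. Its vector is admissible, which contradicts the definition of $\mu$. Hence $\sigma'$ is direct. ◀

## B Proof of Theorem 7

**Proof.** Delete all vertices that are not reachable from $s$. For a schedule $\sigma$, define the nonnegative vector
$$\gamma(\sigma)=\big(C_1(\sigma)-k_1S_1,\ \dots,\ C_n(\sigma)-k_nS_n,\ L(\sigma)\big).$$
Let $\sigma$ minimize $\gamma$ lexicographically. By Lemma 4, we may assume that $\sigma$ is direct. It is also unimprovable, so Lemma 6 provides a set $X$, and part (ii) gives $|X|\le K$.

Fix a packet $p$ and a simple shortest $s$-$t_p$-path. Traverse this path without waiting, starting at each of the times $0,\dots,c_p(\sigma)-S_p-1$. The resulting walks are arc-disjoint, and each meets $X$ by Lemma 6(i). Hence $c_p(\sigma)\le S_p+K$.

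If $p$ visits $(v,\theta)$ in $\sigma$, then
$$\theta+\operatorname{dist}(v,t_p)\le S_p+K\le\operatorname{dist}(s,v)+\operatorname{dist}(v,t_p)+K.$$
So $\sigma$ uses only nodes with
$$\operatorname{dist}(s,v)\le\theta\le\operatorname{dist}(s,v)+K.\tag{7}$$
Moreover, every entry of $\gamma(\sigma)$ is smaller than $W=K(K+|V|)$.

Build a network $H$ on the nodes satisfying (7), with supply $K$ at $(s,0)$. It contains:

- the transit arcs between these nodes, with cost one;
- the holdover arcs at $s$ only, with cost zero;
- for each player $i$, a new node with demand $k_i$, entered from each $(t_i,\theta)$ by an arc of infinite capacity and cost $W^{n+1-i}(\theta-S_i)$.

The schedule $\sigma$ is a feasible flow in $H$, and its cost is the number whose digits in base $W$ are $\gamma(\sigma)$.

Compute an integral minimum cost flow in $H$. It contains no cycle, since cycles have positive cost. It therefore decomposes into a schedule $\sigma'$ in which packets wait only at $s$, and its cost is $\sum_{i=1}^{n+1}W^{n+1-i}\gamma_i(\sigma')$.

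If $\gamma(\sigma')$ were lexicographically larger than $\gamma(\sigma)$, this cost would exceed that of $\sigma$, because the entries of $\gamma(\sigma)$ are smaller than $W$. Hence $\gamma(\sigma')=\gamma(\sigma)$. No walk of $\sigma'$ repeats a vertex, since removing a closed subwalk would lower $L$ without raising any cost. So $\sigma'$ is direct and lexicographically minimal, and Theorem 5 applies.

The network $H$ has $O(K(|V|+|E|+n))$ arcs, and its costs have $O(n\log W)$ bits. It can be built after one shortest path computation from $s$. Any polynomial minimum cost flow algorithm now gives the stated running time. ◀
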